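# One Threshold for Every Lifetime: Temporary Control of the Stationary M/M/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary M/M/1 queue may choose between two service rates for a limited time, after which it returns to a fixed one of the two. Holding costs are non-decreasing, convex and of subexponential growth, and costs are not discounted. Kanavetas, Koopmans and Spieksma computed optimal policies for an exponential control period with a known rate. We ask how much can be saved when nothing is known about the length of the period, except that it is independent of the queue. We compare one explicit threshold with a controller who is told the length in advance. If the fixed rate is the slow one, the threshold always attains a fraction $(\sqrt5-1)/2$ of that controller's expected saved cost. This remains true when control is available on an arbitrary bounded set of times. If the fixed rate is the fast one, the fraction is $1/2$. Neither constant can be improved by stationary deterministic policies, even when the period is exponential and only its rate is unknown.

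## 1 Introduction

Extra flexibility in a service system is often temporary. A borrowed machine is recalled, or the sensor that guides the choice of speed fails. Kanavetas, Koopmans and Spieksma [10] introduced a model for this situation, in which an M/M/1 queue has service rate control during one exponential period with rate $\beta$. They proved that a threshold policy is optimal, and they approximated the total cost that it saves. Their sequel [11] treats repeated control periods.

Both papers take $\beta$ as known. For an opportunity that occurs only once, however, the lifetime is the parameter on which one is least likely to have data. It also matters. If control is about to end, every profitable intervention should be made now. If control will last, an intervention also reduces the opportunities for better ones later. We show that one threshold serves all lifetimes up to a constant factor.

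For non-discounted costs and a stationary start, our contributions are the following.

- For a slow fixed rate, an explicit threshold saves at least $(\sqrt5-1)/2\approx0.618$ times the optimum, simultaneously for all bounded schedules of control (Theorem 3.4).
- For a fast fixed rate, an explicit threshold saves at least half of the optimum, simultaneously for all lengths of a single control period (Theorem 4.4).
- Both constants are the best possible among stationary deterministic policies, already in the exponential model of [10] with unknown $\beta$ (Theorem 5.1).
- For a fast fixed rate, neither the myopic policy nor the optimal policy for permanent control has any positive guarantee (Remark 5.2).

Threshold optimality under permanent control goes back to Crabill [6] and Lippman [13]. Dimitrakopoulos and Burnetas [8] study the value of permanent service rate flexibility. We know of no earlier guarantee for temporary control that is uniform in the lifetime.

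Our results have the form of prophet inequalities, with a prophet who knows the lifetime but not the future arrivals and services. Allaart [2] makes such a comparison for optimal stopping. In allocation problems an unknown horizon is costly. Alijani et al. [1] obtain constant factors for known horizon distributions with a monotone hazard rate, and show that no constant exists for general distributions. Balseiro, Kroer and Kumar [3] show that the optimal ratio deteriorates roughly logarithmically with the range of possible horizons. In the present model the loss stays bounded without any information on the distribution.

Several tools are borrowed. Lemma 2.1 is the performance difference identity of Markov decision theory [5, 9]. Dividing a reward by the scale function, and passing to its concave majorant, are standard devices in optimal stopping [4, 7]. The rule in Theorem 4.4 resembles the half-value threshold for the classical prophet inequality [12].

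### Problem description

Customers arrive at rate $\lambda$. The service rates are $0<\mu_1<\mu_2$. Rate $\mu_1$ is free. Rate $\mu_2$ costs $c>0$ per time unit, also when the system is empty, as in [10]. Without control the rate is a fixed $\mu\in\{\mu_1,\mu_2\}$ with $\mu>\lambda$. We write
$$\delta=\mu_2-\mu_1,\qquad \kappa=\frac c\delta,\qquad \rho=\frac\lambda\mu,\qquad \theta=\frac{\sqrt5-1}{2},$$
so that $1+\theta=1/\theta$ and $1-\theta=\theta^2$. The initial queue length has the stationary distribution $\pi(i)=(1-\rho)\rho^i$. With $i$ customers present, holding costs accrue at rate $h(i)$. We keep the assumptions of [10].

**Assumption 1.1.** The function $h$ is non-decreasing, convex and unbounded, $h(0)=0$, and $\sum_i h(i)x^i<\infty$ for all $0<x<1$.

All queues are driven by the same initial state and the same three independent Poisson processes. These give *arrivals* at rate $\lambda$, *regular events* at rate $\mu_1$ and *optional events* at rate $\delta$. A regular event removes a customer, if there is one. An optional event does the same when rate $\mu_2$ is selected, and is *skipped* otherwise.

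Control is available on a bounded Borel set $I\subset[0,\infty)$, the *schedule*. A *policy* $\psi$ is a predictable process $u_t\in\{0,1\}$ that vanishes outside $I$. Here $u_t=1$ means that the rate other than $\mu$ is selected. A policy may depend on $I$, on the past and on independent randomisation. Let $Y_t$ be the resulting queue length and $C_t$ the cost rate, and let $g_\mu$ be the stationary expected cost rate without control. The expected saved cost and its optimum are
$$s^\psi(I)=\int_0^\infty\big(g_\mu-\mathbb E\,C_t\big)\,dt,\qquad s^*(I)=\sup_\psi s^\psi(I).$$
For a single period $I=[0,T]$ we write $s^\psi(T)$ and $s^*(T)$.

Let $\Phi$ be the class of stationary deterministic policies, which select the rate during control as a function of the queue length alone. The threshold policy $\phi_n\in\Phi$, $n\in\mathbb N_0$, selects $\mu_1$ if $i\le n$ and $\mu_2$ if $i>n$.

Our question is: "*Which fraction of $s^*(T)$ can a single policy in $\Phi$ secure for all $T$ at once?*"

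Such a guarantee can be integrated over $T$. It therefore holds for every finite random lifetime that is independent of the queue, against a controller who learns the lifetime at time $0$.

Section 2 expresses the saved cost as a sum of gains over optional events. Sections 3 and 4 treat $\mu=\mu_1$ and $\mu=\mu_2$, respectively. Section 5 proves sharpness, and Section 6 evaluates the thresholds for instances from [10]. Two verifications are given in the appendices.

## 2 The saved cost of a general policy

Write $\Delta f(i)=f(i)-f(i-1)$, and let $w(i)=\rho^{-i}-1$ be the scale function of the uncontrolled queue. Define
$$D(i)=\frac1{\mu-\lambda}\sum_{k\ge1}\Delta h(k)\,\rho^k\,w(i\wedge k),\qquad H(i)=\sum_{j\le i}D(j).\tag{2.1}$$
Then $D(0)=0$ and
$$\mu D(i)-\lambda D(i+1)=h(i)-\pi(h),\qquad i\ge0.\tag{2.2}$$
This is checked directly for $h=\mathbb 1_{\{i\ge k\}}$, and follows in general by linearity. Thus $H$ is the relative value function of the uncontrolled queue, and $D(i)$ is the marginal cost of the $i$-th customer. For $i\geq1$,
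$$\Delta D(i)=\frac1\mu\sum_{j\ge0}\rho^j\Delta h(i+j),\qquad 
\gamma(i):=\frac{\Delta D(i)}{\Delta w(i)}=\frac1{\mu-\lambda}\sum_{k\ge i}\rho^k\Delta h(k).\tag{2.3}$$
The first formula shows that $D$ is increasing, convex and unbounded. It also shows that $D$ and $H$ are $O(\zeta^i)$ for every $\zeta>1$. By the second formula $\gamma$ is non-increasing with limit $0$, so $D$ is concave as a function of $w$.

For a policy $\psi$, put
$$a(i)=\begin{cases}D(i)-\kappa,&\mu=\mu_1,\\ \kappa-D(i),&\mu=\mu_2,\end{cases}
\qquad m^\psi(i)=\delta\,\mathbb E\int_I u_t\,\mathbb 1_{\{Y_t=i\}}\,dt .$$
So $m^\psi(i)$ is the expected number of optional events that find $i$ customers while $\psi$ deviates from $\mu$. For $\psi=\phi_n$ we write $m^n$ and $Y^n$.

**Lemma 2.1.** *For every policy, $s^\psi(I)=\sum_i a(i)\,m^\psi(i)$. If $\mu=\mu_1$, then also*
$$\sum_i w(i\wedge k)\,m^\psi(i)=(\mu-\lambda)\int_0^\infty\big(1-\rho^{-k}\,\mathbb P(Y_t\ge k)\big)\,dt,\qquad k\ge1.\tag{2.4}$$

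*Proof.* Fix $1<\zeta<1/\rho$. Since $Y_t$ is at most $Y_0$ plus the number of arrivals, $\mathbb E\sup_{r\le t}\zeta^{Y_r}<\infty$. Dynkin's formula for $H$ and Equation (2.2) give
$$\int_0^t(g_\mu-\mathbb E\,C_r)\,dr=\mathbb E H(Y_t)-\pi(H)+\delta\,\mathbb E\int_0^t u_r\,a(Y_r)\,dr.\tag{2.5}$$
After time $\sup I$ the process is an uncontrolled M/M/1 queue. It converges in distribution to $\pi$, and the geometric drift of $\zeta^i$ gives $\sup_t\mathbb E\zeta^{Y_t}<\infty$. As $H(i)=o(\zeta^i)$, uniform integrability yields $\mathbb EH(Y_t)\to\pi(H)$. This proves the first claim.

The same argument applies with $h=\mathbb 1_{\{i\ge k\}}$ and $c=0$, and then gives (2.4). ∎

The policy that deviates exactly when $a(i)>0$ is called *myopic*.

We will repeatedly use the following coupling fact. Two queues with $Y_0\le Y_0'$ remain ordered if, whenever they are equal, $Y$ uses every optional event that $Y'$ uses.

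## 3 The slow fixed rate $\mu=\mu_1$

Define
$$G(i)=\frac{a(i)}{w(i)}=\frac{D(i)-\kappa}{\rho^{-i}-1},\qquad i\ge1 .$$
This ratio is eventually positive and tends to $0$. Hence it has a positive maximum, attained at some $b\ge 1$. Our threshold is
$$N_1=\min\{n\ge0:\ G(n+1)\ge\theta\,G(b)\}.\tag{3.1}$$
It depends on $c$ and $\mu_2$ only through $\kappa$. Throughout this section the schedule $I$ is fixed and $N=N_1$, so that $N<b$.

### 3.1 Comparison of thresholds

The first lemma is where the geometric form of $\pi$ is used.

**Lemma 3.1.** *Let $F^n_t(i)=\mathbb P(Y^n_t\ge i)$. For all $n,i\in\mathbb N_0$ and $t\ge0$,*
$$F^n_t(i+1)\le F^{n+1}_t(i+1)\le\rho\,F^n_t(i).$$

*Proof.* By coupling, $Y^n\le Y^{n+1}$, and both lie below the uncontrolled stationary queue. This gives the first inequality, and the second one for $i=0$.

For $i\ge1$ let $\nu_t(i)=\mu_1+\delta\mathbb 1_{\{t\in I,\,i>n\}}$. Both $F^n_t(i)$ and $F^{n+1}_t(i+1)$ solve
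$$\tfrac{d}{dt}y_t(i)=\lambda\big(y_t(i-1)-y_t(i)\big)+\nu_t(i)\big(y_t(i+1)-y_t(i)\big),\qquad i\ge1,$$
in integrated form. Hence so does $y_t(i)=\rho F^n_t(i)-F^{n+1}_t(i+1)$, which satisfies $y_0\equiv0$ and $y_t(0)\ge0$. With $\Lambda=\lambda+\mu_2$ we obtain, for $i\geq1$,
$$e^{\Lambda t}y_t(i)=\int_0^te^{\Lambda r}\big[\lambda y_r(i-1)+(\mu_2-\nu_r(i))\,y_r(i)+\nu_r(i)\,y_r(i+1)\big]dr .$$
The three coefficients are non-negative and sum to $\Lambda$. Therefore the locally bounded function $v(t)=e^{\Lambda t}\sup_i\,(-y_t(i))^+$ satisfies $v(t)\le\Lambda\int_0^tv(r)\,dr$. By Gronwall's inequality, $v\equiv0$. ∎

For $n\ge0$ and $k\ge1$ put $V(n,k)=\sum_i w(i\wedge k)\,m^n(i)$.

**Lemma 3.2.** *For every policy $\psi$,*
$$\sum_{i>n}w(i\wedge k)\,m^\psi(i)\le V(n,k).\tag{3.2}$$
*Furthermore,*
$$V(n+1,k)\le V(n,k)\le V(n+1,k+1).\tag{3.3}$$

*Proof.* The inequalities (3.3) follow by inserting Lemma 3.1 in (2.4).

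For (3.2), let $Y$ be the queue under $\psi$. Define a policy $\psi'$ by $u'_t=u_t\mathbb 1_{\{Y_{t-}>n\}}$, and let $Y'$ be its queue. It uses a subset of the optional events used by $\psi$, so $Y'\ge Y$. Thus
$$\sum_{i>n}w(i\wedge k)\,m^\psi(i)=\delta\,\mathbb E\int_Iu'_t\,w(Y_t\wedge k)\,dt\le\sum_iw(i\wedge k)\,m^{\psi'}(i).$$
Policy $\psi'$ uses an optional event only if $t\in I$ and $Y'_{t-}>n$. Hence $Y^n\le Y'$, and by (2.4) the right-hand side is at most $V(n,k)$. ∎

### 3.2 The guarantee

Multiplying $h$ and $c$ by a constant, we may assume that $G(b)=1$. The next lemma bounds the gains at the levels where $\phi_N$ does not intervene. It follows from the concavity of $a$ in $w$, and is verified in Appendix A.

**Lemma 3.3.** $(1-\rho)\sum_{l=1}^{N}G(l)^+\le\theta\,(1-\rho^b)$.

**Theorem 3.4.** *Let $\mu=\mu_1$, let Assumption 1.1 hold and let the queue start in $\pi$. For every bounded schedule $I$,*
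$$s^{\phi_{N_1}}(I)\ \ge\ \frac{\sqrt5-1}{2}\ s^*(I).$$

*Proof.* We first write $a^+$ as a mixture of the rewards in (3.2). We have $a\le w$ on $\mathbb N_0$, with equality at $b$. Hence $\gamma(b)\ge1\ge\gamma(b+1)$. Define
$$\eta_b=1-\gamma(b+1),\qquad \eta_k=\gamma(k)-\gamma(k+1)\quad(k>b).$$
These numbers are non-negative and sum to $1$. Comparing increments shows that
$$\hat a(i):=\sum_{k\ge b}\eta_k\,w(i\wedge k)=\begin{cases}w(i),&i\le b,\\ a(i),&i\ge b.\end{cases}$$

Since $\gamma(i)\ge1$ for $i\le b$, the non-negative function $w-a$ is non-increasing on $\{0,\dots,b\}$. So $G=1-(w-a)/w$ is non-decreasing on $\{1,\dots,b\}$. With $G(0):=0$, the numbers $p_n=G(n+1)^+-G(n)^+$, $0\le n<b$, form a probability vector, and
$$a(i)^+=\sum_{n<b}\sum_{k\ge b}p_n\eta_k\,w(i\wedge k)\,\mathbb 1_{\{i>n\}} .$$
Lemma 2.1 and (3.2) now give
$$s^*(I)\le\sum_{n<b}\sum_{k\ge b}p_n\eta_k\,V(n,k).\tag{3.4}$$

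Next, we bound each term by quantities belonging to $\phi_N$. Let $M(i)=\sum_{j\ge i}m^N(j)$. For $i>N$ we have $M(i)=\delta\int_IF^N_t(i)\,dt$. By Lemma 3.1, $\rho^{-i}M(i)$ is therefore non-increasing in $i>N$.

Let $k\ge b$. If $n\ge N$, then $V(n,k)\le V(N,k)$ by (3.3). If $n<N$, then (3.3) and $\Delta w(i)=(1-\rho)\rho^{-i}$ give
$$\begin{aligned}V(n,k)\le V(N,k+N-n)&=V(N,k)+\sum_{i=k+1}^{k+N-n}\Delta w(i)\,M(i)\\&\le V(N,k)+(N-n)(1-\rho)\rho^{-b}M(b).\end{aligned}$$
Note that $\sum_np_n(N-n)^+=\sum_{l=1}^NG(l)^+$ and $\rho^{-b}(1-\rho^b)=w(b)=a(b)$. Substituting in (3.4) and applying Lemma 3.3 yields
$$s^*(I)\le\sum_{i>N}\hat a(i)\,m^N(i)+\theta\,a(b)M(b).$$

For $N<i<b$ we have $G(i)\ge\theta$, that is, $\hat a(i)\le a(i)/\theta$. For $i\ge b$ we have $\hat a(i)=a(i)\ge a(b)$. Consequently,
$$s^*(I)\le\frac1\theta\sum_{N<i<b}a(i)\,m^N(i)+(1+\theta)\sum_{i\ge b}a(i)\,m^N(i)=\frac1\theta\,s^{\phi_N}(I).\qquad∎$$

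The theorem also gives a bound for control that recurs indefinitely.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, let $I$ be any Borel set, possibly unbounded. Let $A^\psi(t)$ be the expected cost saved during $[0,t]$. Then, for all $\psi$ and $t$,*
$$A^{\phi_{N_1}}(t)\ge\theta A^\psi(t)-\pi(H).$$

*Proof.* By (2.5), $A^\psi(t)=s^\psi(I\cap[0,t])+\mathbb EH(Y_t)-\pi(H)$. Every controlled queue lies below the uncontrolled one, so $0\le\mathbb EH(Y_t)\le\pi(H)$. Now apply Theorem 3.4. ∎

By conditioning, the factor $\theta$ thus applies to the average saving in holding and service costs under any random schedule that is independent of the queue. This includes the control vacations of [11] when the repair delay does not depend on the queue length.

## 4 The fast fixed rate $\mu=\mu_2$

Now $I=[0,T]$, and the controller gains $a(i)=\kappa-D(i)$ for each optional event that is skipped at level $i$. Our threshold is
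$$N_2=\max\{i\ge0:\ D(i)\le\kappa/2\}.\tag{4.1}$$
In words, the server slows down when the marginal congestion cost is at most half of the saving in service cost.

### 4.1 The number of skipped events

Let $K^k_t$ be the number of optional events skipped by $\phi_k$ up to time $t$, with $K^{-1}\equiv0$. Put $d(k)=\mathbb E[K^k_T-K^{k-1}_T]$, so that
$$\sum_{i\le k}m^k(i)=\sum_{i\le k}d(i).\tag{4.2}$$

**Lemma 4.1.** *For every policy $\psi$ and every non-increasing function $x:\mathbb N_0\to[0,\infty)$ with finite support,*
$$\sum_ix(i)\,m^\psi(i)\le\sum_ix(i)\,d(i).$$

*Proof.* By linearity it suffices to take $x=\mathbb 1_{\{i\le k\}}$. Let $J_t$ count the optional events that $\psi$ skips at levels at most $k$. We show that
$$K^k_t-J_t\ge(Y^k_t-Y_t)^+,\qquad t\le T.$$
Both sides start at $0$. Arrivals and regular events preserve the left-hand side and do not increase the right-hand side. Consider an optional event.

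- If $Y^k\le k$, then $K^k$ increases by one. Either $J$ also increases and neither queue moves, or $J$ is unchanged and $Y$ falls by at most one.
- If $Y^k>k$, then $Y^k$ falls by one. If $J$ increases, then $Y\le k$ does not move, and both sides fall by one. Otherwise the left-hand side is unchanged and the right-hand side does not increase.

Thus $J_T\le K^k_T$. Take expectations and use (4.2). ∎

The increments $d(k)$ have a renewal description. Run $\phi_k$ without ever losing control. The first *$k$-mark* is the first optional event that finds exactly $k$ customers. After each mark we wait until the system is empty. The next $k$-mark is the first subsequent optional event that finds $k$ customers. Then
$$d(k)=\mathbb E\,\#\{k\text{-marks in }[0,T]\}.\tag{4.3}$$

For $k=0$ this is immediate. For $k\ge1$, the queues $Y^k$ and $Y^{k-1}$ agree until the first $k$-mark, which only $\phi_k$ skips. From then on $Y^k=Y^{k-1}+1$ and both policies skip the same events, until $Y^k$ reaches $0$. At that moment the queues agree again. This proves (4.3).

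Let $q(x,k)$ be the probability that $Y_0=x$ and the first $k$-mark occurs by time $T$. We split $d=\ell+f$, where
$$\ell(k)=\sum_{x\le k}q(x,k),\qquad f(k)=\sum_{x>k}q(x,k)+\sum_{r\ge2}\mathbb P(\text{the $r$-th $k$-mark occurs by time }T).$$

**Lemma 4.2.** *Both $\ell(k)/(k+1)$ and $f(k)$ are non-increasing in $k$.*

*Proof.* Under $\phi_k$, let $\tau_k(x,y)$ be the passage time from $x$ to $y$, and let $\sigma_k$ be the time until the first $k$-mark when starting in $k$. Starting in $x$, the $r$-th mark occurs at the sum of
$$\tau_k(x,k)+\sigma_k\quad\text{and $r-1$ copies of}\quad\tau_k(k,0)+\tau_k(0,k)+\sigma_k .\tag{4.4}$$
Here and below all summands are independent.

Let $B$ be a busy period at service rate $\mu_2$. Let $U_j$ be the passage time from $j$ to $j+1$ at service rate $\mu_1$, with $U_{-1}=0$. By coupling, $U_{j-1}\le_{st}U_j$. The time $\tau_k(x,k)$ equals $U_x+\dots+U_{k-1}$ in law if $x\le k$, and is a sum of $x-k$ copies of $B$ if $x>k$. This gives the first three of the following comparisons.

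1. $\tau_k(x,k)\le_{st}\tau_{k+1}(x+1,k+1)$ for all $x$.
2. $\tau_k(x,k)\le_{st}\tau_{k+1}(x,k+1)$ for $x\le k$.
3. $\tau_k(x,k)$ has the law of $\tau_{k+1}(x,k+1)+B$ for $x>k$.
4. $\tau_k(k,0)+B\le_{st}\tau_{k+1}(k+1,0)$.
5. $\sigma_k\le_{st}\sigma_{k+1}$.

For 4, note that $\tau_{k+1}(k+1,1)$ has the law of $\tau_k(k,0)$, and that $\tau_{k+1}(1,0)\ge_{st}B$. For 5, note that $\sigma_k$ consists of an exponential time with rate $\delta$ spent at level $k$. This time is interrupted at rate $\lambda$ by copies of $B$, and at rate $\mu_1$ by copies of $U_{k-1}$.

Since $\pi$ is decreasing, comparisons 1 and 5 give $q(x,k)\ge q(x+1,k+1)$ for all $x$. Comparisons 2 and 5 give $q(x,k)\ge q(x,k+1)$ for $x\le k$. Hence
$$\ell(k)\ge\sum_{x=0}^k\Big[\frac{k+1-x}{k+2}\,q(x,k+1)+\frac{x+1}{k+2}\,q(x+1,k+1)\Big]=\frac{k+1}{k+2}\,\ell(k+1).$$
It also follows that $\sum_{x>k}q(x,k)$ is non-increasing in $k$.

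Finally, comparisons 2–4 show that $\tau_k(x,k)+\tau_k(k,0)$ is stochastically non-decreasing in $k$ for every fixed $x$. So are $\tau_k(k,0)$, $\tau_k(0,k)$ and $\sigma_k$. For $r\ge2$ the same therefore holds for the sum (4.4). Thus $f$ is non-increasing. ∎

The part $\ell(k)$ is collected at level $k$ itself by every threshold of at least $k$. This is verified in Appendix B.

**Lemma 4.3.** *If $k\le n$, then $m^n(k)\ge\ell(k)$.*

### 4.2 The guarantee

**Theorem 4.4.** *Let $\mu=\mu_2$, let Assumption 1.1 hold and let the queue start in $\pi$. For every $T\ge0$,*
$$s^{\phi_{N_2}}(T)\ \ge\ \tfrac12\,s^*(T).$$
*The case $\mu_1\le\lambda$ is included.*

*Proof.* Write $N=N_2$. The function $a$ is decreasing and concave, with $a(0)=\kappa$ and $a(N)\ge\kappa/2>a(N+1)$.

By Lemma 4.3 and (4.2), the numbers $m^N(i)-\ell(i)$, $i\le N$, are non-negative with sum $\sum_{i\le N}f(i)$. Therefore
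$$s^{\phi_N}(T)\ge\sum_{i\le N}\big[a(i)\,\ell(i)+a(N)f(i)\big].\tag{4.5}$$

Let $L$ be the affine function that agrees with $a$ at $0$ and $N+1$. By concavity, $a\ge L$ up to $N+1$ and $a\le L$ from $N+1$ on. Moreover $L(2N+2)=2a(N+1)-\kappa<0$. Hence $a^+$ vanishes from $2N+2$ on, and $L(x)/(2N+2-x)$ is decreasing for $x<2N+2$.

Pair each $i\le N$ with $j=2N+1-i$. Then
$$\frac{a(j)}{i+1}\le\frac{L(j)}{2N+2-j}\le\frac{L(i)}{2N+2-i}\le\frac{a(i)}{j+1}.$$
Together with Lemma 4.2 this gives
$$a(j)^+\ell(j)\le a(i)\,\ell(i).\tag{4.6}$$
Also $a(i)\le\kappa\le2a(N)$, and concavity gives $a(i)+a(j)\le a(N)+a(N+1)\le2a(N)$. As $0\le f(j)\le f(i)$, we find
$$a(i)f(i)+a(j)^+f(j)\le2a(N)f(i).\tag{4.7}$$

Apply Lemma 2.1, Lemma 4.1 with $x=a^+$, and then (4.6), (4.7) and (4.5). This yields
$$s^*(T)\le\sum_{k\le2N+1}a(k)^+\big(\ell(k)+f(k)\big)\le2\sum_{i\le N}\big[a(i)\,\ell(i)+a(N)f(i)\big]\le2\,s^{\phi_N}(T).\qquad∎$$

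## 5 Sharpness of the constants

We return to an exponential lifetime with rate $\beta$. Identify $\phi\in\Phi$ with the set $S$ of queue lengths at which it deviates from $\mu$. Let $Y$ be the queue under permanent use of $\phi$, and let $\pi^S$ be its stationary distribution when one exists. By Lemma 2.1, the expected saved cost is
$$\hat s^S(\beta)=\int_0^\infty\beta e^{-\beta T}s^\phi(T)\,dT=\delta\int_0^\infty e^{-\beta t}\,\mathbb E\big[a(Y_t)\mathbb 1_{\{Y_t\in S\}}\big]\,dt .$$
The optimum $\hat s(\beta)=\sup_S\hat s^S(\beta)>0$ is the quantity denoted by $s(\pi_\mu)$ in [10]. Put
$$R(S)=\inf_{\beta>0}\frac{\hat s^S(\beta)}{\hat s(\beta)} .$$

**Theorem 5.1.** *The infimum of $\sup_SR(S)$ over all instances satisfying Assumption 1.1 equals $(\sqrt5-1)/2$ for $\mu=\mu_1$, and $1/2$ for $\mu=\mu_2$. The first value is approached with $h(i)$ proportional to $(i-1)^+$, and the second with linear $h$.*

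*Proof.* The lower bounds follow by integrating Theorems 3.4 and 4.4. It remains to construct instances.

**The case $\mu=\mu_1$.** Take
$$\mu_1=1,\qquad\lambda=\rho,\qquad\mu_2=1/\rho,\qquad h(i)=(1-\rho)(i-1)^+,\qquad\kappa=(1-\theta)\rho,$$
and let $\rho\downarrow0$. By (2.3), $a(i)=i-1+\theta\rho$ for $i\ge1$, while $a(0)<0$. Hence
$$\rho\,a(1)=\theta\rho^2,\qquad Z:=\sum_{i\ge2}\rho^ia(i)=\rho^2(1+O(\rho)).$$

Suppose that $1\notin S$. As $\beta\to\infty$, $\beta\hat s^S(\beta)\to\delta\sum_{i\in S}\pi(i)a(i)$. Comparison with the set $\{1,2,\dots\}$ gives
$$R(S)\le\frac{Z}{Z+\theta\rho^2}=\frac1{1+\theta}+O(\rho)=\theta+O(\rho).$$

Suppose that $1\in S$. As $\beta\downarrow0$, $\beta\hat s^S(\beta)\to\delta\sum_{i\in S}\pi^S(i)a(i)$, because $Y$ is ergodic and stochastically dominated by $\pi$. Detailed balance gives $\pi^S(1)\le\rho/\mu_2$, and $\pi^S(i)\le\rho^i/\mu_2^2$ for $i\in S$ with $i\ge2$. So the limit is at most $\theta\rho^2+\rho Z$.

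For $S'=\{2,3,\dots\}$ the limit is at least $\delta\pi^{S'}(2)\ge\delta(1-\rho)\rho^2/\mu_2=(1-\rho)^2\rho^2$. Again $R(S)\le\theta+O(\rho)$. Both bounds are uniform in $S$.

**The case $\mu=\mu_2$.** For a large integer $n$ take
$$\lambda=1,\qquad\mu_2=1+n^{-2},\qquad h(i)=n^{-2}i,\qquad\kappa=n,$$
so that $a(i)=n-i$. The rate $\mu_1\le n^{-2}$ is chosen below.

We may assume that $S\subset\{0,\dots,n-1\}$. Indeed, deleting the other elements removes only non-positive gains. It leaves the dynamics within $\{0,\dots,n-1\}$ unchanged, and stochastically shortens every stay above $n-1$. The remaining gains are non-negative and are collected earlier, so $\hat s^S(\beta)$ does not decrease.

Suppose that $k=\max S\ge n/2$. As $\mu_1\downarrow0$, $\pi^S$ converges to the geometric distribution with ratio $\rho$ on $\{k,k+1,\dots\}$. Hence $\lim_{\beta\downarrow0}\beta\hat s^S(\beta)$ tends to $\mu_2(1-\rho)(n-k)$. For the set $\{0\}$ it tends to $\mu_2(1-\rho)n$. There are finitely many sets $S$, so we can fix $\mu_1$ so small that all those with $k\ge n/2$ satisfy
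$$R(S)\le\frac{n-k+1}{n}\le\frac12+\frac1n .\tag{5.1}$$

Suppose instead that $S\subset\{j:j<n/2\}$, and take $\beta=n^{-3/2}$. Lemma 4.1 with $x(j)=(n-j)\mathbb 1_{\{j<n/2\}}$ gives
$$\hat s^S(\beta)\le\sum_{j<n/2}(n-j)\,\hat d(j).$$
Here, by (4.3), $\hat d(j)$ is the expected sum of $e^{-\beta t}$ over the times $t$ of the $j$-marks. We have $\hat d(0)=\delta(1-\rho)/\beta$.

Let $j\ge1$. A regular event must occur between any two $j$-marks, so $\hat d(j)$ is at most $1+\mu_1/\beta$ times the contribution of the first mark. Starting in $x>j$, the first mark is preceded by $x-j$ busy periods $B$. With $z=\mathbb Ee^{-\beta B}$ and $\pi(x)\le1-\rho$, we get
$$\hat d(j)\le\Big(1+\frac{\mu_1}\beta\Big)(1-\rho)\Big(j+\frac1{1-z}\Big).$$
The busy period equation $(1-z)(\mu_2-z)=\beta z$ gives $1-z\sim n^{-3/4}$. Also $\mu_1/\beta\le n^{-1/2}$. Therefore, uniformly in $S$,
$$\hat s^S(\beta)\le(1-\rho)\,n^3\big(\tfrac1{12}+o(1)\big).$$

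We compare this with the myopic set $\{0,\dots,n-1\}$. Start in $x\le j<n$ and count only paths without regular events. The expected discounted time at level $j$ is then at least $(1+\beta+\mu_1)^{-n}=1-o(1)$. Furthermore $\pi(x)\ge(1-\rho)\rho^n$, $\rho^n\to1$ and $\delta\to1$. Thus
$$\hat s(\beta)\ge(1-o(1))(1-\rho)\sum_{j<n}(n-j)(j+1)=(1-\rho)\,n^3\big(\tfrac16-o(1)\big).\tag{5.2}$$
So $R(S)\le\frac12+o(1)$ in this case as well. ∎

**Remark 5.2.** The second family also shows that the two obvious policies can fail completely.

The myopic policy has $k=n-1$, so its ratio is at most $2/n$ by (5.1).

Under permanent control a threshold policy is average cost optimal [6, 13]. For sufficiently small $\mu_1$, the limits computed before (5.1), which are valid for all $k<n$, show that this threshold is $0$. At $\beta=n^{-3/2}$ it saves $\delta(1-\rho)n^{5/2}$, so its ratio is $O(n^{-1/2})$ by (5.2).

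**Remark 5.3.** Theorem 5.1 concerns the class $\Phi$ used in [10]. We do not determine the best constants for randomised or time-dependent policies. Discounted costs, and general schedules for $\mu=\mu_2$, are not covered by our proofs.

## 6 The thresholds for linear holding costs

For $h(i)=Ki$, Equation (2.3) gives $D(i)=Ki/(\mu-\lambda)$. Put $i_0=\kappa(\mu-\lambda)/K$, the level at which the myopic policy switches. Then $G(i)$ is proportional to $(i-i_0)/(\rho^{-i}-1)$, and $N_2=\lfloor i_0/2\rfloor$. No Value Iteration is needed.

The table lists these thresholds for $K=5$. The last two columns give the values of $\beta$ and the corresponding optimal thresholds reported in Tables 5 and 7 of [10].

| $\mu$ | $\lambda$ | $\mu_1$ | $\mu_2$ | $c$ | $N_1$ or $N_2$ | $\beta$ | Optimal for this $\beta$ |
|---|---|---|---|---|---|---|---|
| $\mu_1$ | 0.10 | 0.35 | 0.45 | 10 | 5 | 0.10 | 5 |
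| $\mu_1$ | 0.20 | 0.35 | 0.40 | 10 | 6 | 0.05 | 6 |
| $\mu_1$ | 0.31 | 0.33 | 0.34 | 10 | 6 | 0.02 | 4 |
| $\mu_1$ | 0.31 | 0.33 | 0.34 | 4 | 2 | 0.02 | 1 |
| $\mu_2$ | 0.10 | 0.35 | 0.45 | 10 | 3 | 0.10 | 6 |
| $\mu_2$ | 0.20 | 0.35 | 0.40 | 10 | 4 | 0.05 | 7 |
| $\mu_2$ | 0.31 | 0.33 | 0.34 | 10 | 3 | 0.02 | 5 |
| $\mu_2$ | 0.33 | 0.30 | 0.36 | 10 | 0 | 0.01 | 0 |

In each of these instances our policy deviates from the fixed rate at a subset of the levels used by the policy tuned to $\beta$.

## A Verification of Lemma 3.3

For $N=0$ there is nothing to prove. Let $N\ge1$, so that $G(N)<\theta$ and $G(b)=1$. Put $r=b-N\ge1$ and $y_i=1/w(i)=\rho^i/(1-\rho^i)$.

If a function $A$ is concave, then so is $y\mapsto yA(1/y)$. Since $a$ is concave in $w$, it follows that $G(i)$ is a concave function of $y_i$. For $l=N-j$ with $0\le j<N$, extrapolation from the points $b$ and $N$ gives
$$G(l)\le\theta-(1-\theta)\,\frac{y_l-y_N}{y_N-y_b},\qquad
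\frac{y_l-y_N}{y_N-y_b}=\frac{\rho^{-j}-1}{1-\rho^r}\cdot\frac{1-\rho^b}{1-\rho^l}.$$
The last factor is at least $1$, so
$$G(N-j)\le\theta-\theta^2\,\frac{\rho^{-j}-1}{1-\rho^r}.\tag{A.1}$$

First let $\rho^r\ge\theta^2$. Then $1-\rho^r\le\theta$, and (A.1) gives $G(N-j)\le\theta(2-\rho^{-j})\le\theta\rho^j$. Hence
$$(1-\rho)\sum_{l=1}^NG(l)^+\le\theta(1-\rho^N)\le\theta(1-\rho^b).$$

Next let $\rho^r<\theta^2$. Since $\theta+\theta^2=1$, (A.1) gives $G(N-j)\le1-\theta^2\rho^{-j}$. Let $J$ be the number of indices $j\in\{0,\dots,N-1\}$ with $\rho^j>\theta^2$. Only the indices $j<J$ contribute to the sum. If $J=1$, the left-hand side of the lemma is at most $\theta(1-\rho)$, which suffices.

If $J\ge2$, put $x=\rho^J$. Then $x\ge\rho^{2(J-1)}>\theta^4$ and $\rho^b=\rho^N\rho^r\le\theta^2x$. The inequality $1-\theta^2/y\le y/(4\theta^2)$ for $y>0$ gives
$$(1-\rho)\sum_{l=1}^NG(l)^+\le\frac{1-x}{4\theta^2}.$$
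The right-hand side is at most $\theta(1-\theta^2x)$ precisely when $1-4\theta^3\le(1-4\theta^5)x$. This holds, because
$$1-4\theta^3<0.06<0.09<(1-4\theta^5)\,\theta^4 .$$
As $\theta(1-\theta^2x)\le\theta(1-\rho^b)$, the lemma follows. ∎

## B Verification of Lemma 4.3

Starting in $x\le k$, the queues $Y^n$ and $Y^k$ agree until they reach $k$. Define, for permanent use of the two policies,
$$P_1(t)=\mathbb P_k(Y^n_t=k),\qquad P_2(t)=\mathbb P_k(Y^k_t=k,\ \sigma_k>t).$$
Then $\mathbb P(\sigma_k\le t)=\delta\int_0^tP_2(r)\,dr$. By the strong Markov property it suffices to prove that
$$\int_0^t\big(P_1(r)-P_2(r)\big)\,dr\ge0,\qquad t\ge0.\tag{B.1}$$

Let $B'=\tau_n(k+1,k)$. Decomposing into excursions from $k$ gives the Laplace transforms
$$\begin{aligned}
1/\hat P_1(z)&=z+\lambda\big(1-\mathbb Ee^{-zB'}\big)+\mu_1\big(1-\mathbb Ee^{-zU_{k-1}}\big),\\
1/\hat P_2(z)&=z+\delta+\lambda\big(1-\mathbb Ee^{-zB}\big)+\mu_1\big(1-\mathbb Ee^{-zU_{k-1}}\big).
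\end{aligned}$$
Consequently,
$$\frac{\hat P_1(z)-\hat P_2(z)}{z}=\hat P_1(z)\,\hat P_2(z)\,\frac{\delta-\lambda\mathbb Ee^{-zB}+\lambda\mathbb Ee^{-zB'}}{z}.$$
So the left-hand side of (B.1) is the convolution of $P_1$, $P_2$ and the function
$$t\mapsto\delta-\lambda\,\mathbb P(B\le t)+\lambda\,\mathbb P(B'\le t).$$
We show that this function is non-negative.

Let $\Gamma_{x,y}$ be the distribution function, possibly defective, of the M/M/1 busy period with arrival rate $x$ and service rate $y$. Its Laplace–Stieltjes transform is given by the classical formula
$$\frac{z+x+y-\sqrt{(z+x+y)^2-4xy}}{2x}.$$
Hence $x\Gamma_{x,y}=y\Gamma_{y,x}$. By coupling, $\mathbb P(B'\le t)\ge\Gamma_{\lambda,\mu_1}(t)$ and $\Gamma_{\mu_2,\lambda}\le\Gamma_{\mu_1,\lambda}$. Therefore
$$\begin{aligned}\lambda\,\mathbb P(B\le t)-\lambda\,\mathbb P(B'\le t)&\le\lambda\Gamma_{\lambda,\mu_2}(t)-\lambda\Gamma_{\lambda,\mu_1}(t)\\&=\mu_2\Gamma_{\mu_2,\lambda}(t)-\mu_1\Gamma_{\mu_1,\lambda}(t)\le\delta\,\Gamma_{\mu_1,\lambda}(t)\le\delta .\end{aligned}$$
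This proves (B.1), and with it the lemma. ∎
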